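# Bits and Rounds Needed for Treatment Assignment in Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who uses covariates to choose which of $n$ users receive a demand response signal can estimate its effect with precision of order $n$, even with $p=n-1$ regressors. Random assignment gives only order $n-p$. This comparison presumes that all covariates are known exactly before the signals go out. We ask how much the operator has to be told. Users report over $r$ rounds, and each spends $b$ bits per covariate in total. For Gaussian covariates we show that the best possible gain over random assignment is $(\Theta(4^b))^r$, up to logarithmic factors, until the precision saturates. Precision of order $n$ therefore takes $\frac1{2r}\log_2\frac n{n-p}+O(\log\log n)$ bits per covariate. When $p=n-1$, one follow-up question halves the total communication, and logarithmically many reduce it to a constant per covariate. The converse holds for arbitrary encodings.

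## I. INTRODUCTION

A demand response (DR) program is evaluated by sending a signal to $k$ of $n$ users and regressing consumption on the signal and on $p$ further regressors. The quality of the experiment is its *precision*, the inverse variance of the estimated effect. Li and Zhang [1], building on the work of Bhat, Farias, Moallemi and Sinha [2], compared two strategies for Gaussian covariates and constant $k/n$. Random assignment has precision of order $n-p$. Optimal assignment has precision of order $n$ for every $p<n$.

At $p=n-1$, the optimal assignment is read off the null vector of the transposed covariate matrix. That vector is sensitive to small errors in the entries. The entries are recorded in $n$ different households, and although full records can be collected after the event, the assignment can use only what has been transmitted before it. This raises a question: *how many bits must the users send in advance, and does it help if the operator can ask follow-up questions?*

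We allow $r$ rounds of reports. Each user has a budget of $b$ bits per covariate, summed over all rounds. Let $V(r,b)$ be the best expected precision, and put $d=n-p$ and $\rho=k/n$. Our contributions are as follows, where $c$ and $C$ are absolute constants.

1. No strategy, however the reports are encoded, does better than
$$V(r,b)\le (b+1)\,(C4^b)^r\,(d+\log n).$$
2. An explicit strategy achieves
$$V(r,b)\ge c\rho^2\min\{n,\ (c4^b)^r\,d\}.$$

Thus every round multiplies the precision by about $4^b$, although the rounds share a single budget.

The assignment methods of [1], [2] observe covariates exactly. Li and Ding [3] allow the designer and the analyst to hold different covariates, but do not optimize what the designer is told. We know of no earlier bound on this precision under a communication limit.

The closest results concern distributed and streaming linear algebra. Dagan, Kur and Shamir [4] show that a one-way protocol needs $\Omega(n^2)$ bits to find an approximate null vector of a Gaussian matrix. The bounds for regression in [5], [6] concern worst-case inputs of a given bit length and are tight up to logarithmic factors. Here the logarithm is the whole question: at $p=n-1$ and fixed $r$ we obtain the total $(1+o(1))\,n^2\log_2(n)/(2r)$, including its constant. Following Sharan, Sidford and Valiant [7], the preprint [8] shows that a learner in dimension $n$ with $An^2$ bits of memory, for fixed $A$, needs $\Omega_A(n\log(1/\epsilon))$ fresh measurements to reach accuracy $\epsilon$. Our converse is similar in spirit. However, it lets the same data be queried repeatedly, it is sharp in the exponent as the budget grows, and it rules out even weak correlation with the null space.

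Several of our tools are borrowed. Bounding a characteristic function by the sharp Hausdorff–Young inequality [9] follows Bobkov and Chistyakov [10]. Limiting, step by step, what is known about a hidden vector is familiar from memory lower bounds [7], [11]. Our strategy resembles iterative refinement [12]. Its update rule and potential function are adapted from the streaming ellipsoid algorithm of Makarychev, Manoj and Ovsiankin [13], and its reports are encoded by the method of Li and El Gamal [14].

Section II defines the problem. Section III proves the converse, and Section IV gives the strategy. Section V derives the tradeoff between bits and rounds, and Section VI concludes. The lemmas are proved in the appendix.

## II. PRELIMINARIES AND PROBLEM FORMULATION

We use the model of [1]. User $i$ consumes
$$y_i=\beta x_i+\gamma^Tz_i+e_i,$$
where $x_i\in\{0,1\}$, $\sum_i x_i=k$, and $e_i$ is white noise of unit variance. Here $z_i=(g_i,1)$, and the $g_i$ are independent with law $\nu=N(0,I_q)$, where $q=p-1$. Let $Z$ and $G$ have rows $z_i^T$ and $g_i^T$. Write $P_{A^\perp}=I-A(A^TA)^{-1}A^T$. The least squares estimate of $\beta$, computed afterwards from the exact covariates, has precision $x^TP_{Z^\perp}x$.

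Since $P_{Z^\perp}\mathbf 1=0$, exchanging the two groups does not change the precision, and we take $1\le k\le n/2$. A uniformly random set of $k$ users gives
$$\mathbb E\,x^TP_{Z^\perp}x=\frac{k(n-k)}{n(n-1)}\,d\ge\frac{\rho d}{2}.\tag{1}$$

An *$(r,b)$-strategy* has a public random seed, independent of $G$, and proceeds in $r\ge1$ rounds. In each round all users simultaneously post a binary string. A user's string is any measurable function of that user's covariates, the seed, and all strings from earlier rounds. Given the seed and the earlier rounds, the strings a user may post form a prefix-free set. No user ever posts more than $bq$ bits in total. Finally, the operator chooses $x$ from the seed and the strings.

Questions from the operator are functions of public information, so they are included at no cost. Private randomness can be placed in the seed. We define
$$V(r,b)=\sup\ \mathbb E\,x^TP_{Z^\perp}x,$$
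with the supremum over all $(r,b)$-strategies.

Fix the seed and let $\pi_j$ be a transcript of the first $j$ rounds. The *cell* $R_i(\pi_j)\subset\mathbb R^q$ is the set of covariate vectors for which user $i$ would respond as recorded in $\pi_j$. We ignore transcripts of probability zero. Cells have three properties.

- **(P1)** The matrices $G$ that produce $\pi_j$ form the product set $\prod_iR_i(\pi_j)$.
- **(P2)** The cell $R_i(\pi_j)$ depends only on $\pi_{j-1}$ and on the $j$th string of user $i$. As that string varies, these cells partition $R_i(\pi_{j-1})$.
- **(P3)** For the random transcript, $\mathbb E[1/\nu(R_i(\pi_j))]\le2^{bq}$.

The first two follow from the definition. For the third, fix the other users' covariates. The strings of user $i$ then determine the transcript, so at most $2^{bq}$ transcripts are possible. Each has probability $\nu(R_i(\pi_j))$.

Throughout, $n/2\le p\le n-1$ and $n$ exceeds an absolute constant. In particular, $q\ge n/3$. The constants $c,C$ are absolute and may change between lines, and $\log$ is the natural logarithm.

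We use three standard facts about an $N\times\ell$ standard Gaussian matrix $X$ with $\ell\le N$. The determinant of $X^TX$ is distributed as a product of independent variables $\chi^2_{N-\ell+1},\dots,\chi^2_N$. Each diagonal entry of $(X^TX)^{-1}$ is distributed as $1/\chi^2_{N-\ell+1}$. Finally, $\Pr\{\|X\|>2\sqrt N+t\}\le e^{-t^2/2}$.

## III. OPTIMAL RATE

**Theorem 1.** *For all $r\ge1$ and $b\ge0$,*
$$V(r,b)\le(b+1)\,(C4^b)^r\,(d+\log n).$$

The difficulty is that the precision depends on all users jointly, while a transcript constrains each user separately. We first express an exponential moment of the precision as a Fourier integral that factors over users. We then bound the factors by showing that a typical cell has a smooth projection in the relevant direction.

### A. An auxiliary distribution

For $w\in\mathbb R^q$ define the probability measure
$$d\nu_w(g)=\sqrt{1+\|w\|^2}\;e^{-(w^Tg)^2/2}\,d\nu(g).$$
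Under the law $Q$, draw $w$ with density proportional to $(1+\|w\|^2)^{-n/2}$, and then draw the rows of $G$ independently from $\nu_w$. In polar coordinates, $v=w/\|w\|$ is uniform on the sphere and independent of $\|w\|$, and
$$\frac1{1+\|w\|^2}\sim\mathrm{Beta}\Big(\frac{d+1}2,\frac q2\Big).\tag{2}$$

The joint density of $(w,G)$ with respect to $dw\,d\nu^{\otimes n}$ is proportional to $e^{-\|Gw\|^2/2}$. Hence $G$ has density proportional to $\det(G^TG)^{-1/2}$ with respect to its true law. Given $G$, the vector $Gw$ is $N(0,I-P_{G^\perp})$. For any $s=s(G)\in\{-1,1\}^n$ and real $\theta$, it follows that
$$\mathbb E_Q\exp\Big(\frac{\theta^2}2s^TP_{G^\perp}s\Big)=\mathbb E_Q\prod_{i=1}^n\exp\Big(\frac{\theta^2}2+\mathrm i\theta s_i\,w^Tg_i\Big).\tag{3}$$

### B. Smooth directions

For a set $R$ with $\nu(R)>0$, let $\phi_R(\omega)=\mathbb E[e^{\mathrm i\omega^Tg}\mid g\in R]$, where $g\sim\nu$. Call a unit vector $v$ *$(\xi,L)$-smooth for $R$* if
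$$\int_0^\infty|\phi_R(tv)|^{q/L}\Big(\frac t\xi\Big)^q\frac{dt}t\le1.$$
Roughly, the projection of $R$ on $v$ then has little detail below the scale $1/\xi$.

**Lemma 1.** *Let $\xi\ge1$ and $2\le L\le q/2$.*

*(a) A uniform unit vector fails to be $(\xi,L)$-smooth for $R$ with probability at most $(\sqrt{eL}/\xi)^q/\nu(R)$.*

*(b) If $v$ is $(\xi,L)$-smooth for $R$, then for $T\ge\xi$ and $0\le h\le L-2$,*
$$\int_T^\infty t^h|\phi_R(tv)|\,dt\le2\,T^{h+1}(\xi/T)^L.$$

*(c) If $w/\|w\|$ is $(\xi,L)$-smooth for $R$, then $\nu_w(R)\le4\xi\,\nu(R)$.*

Under $Q$, the users learn about $w$ from earlier rounds and can adapt their cells to it. The next lemma shows that this refines the scale by a factor of only $O(2^b)$ per round. Given $L\in[2,q/2]$, put
$$L_1=\dots=L_{r-1}=2,\qquad L_r=L,\qquad \xi_0=1,\qquad \xi_j=C_0\sqrt{L_j}\,2^b\,\xi_{j-1}.$$
For $j\ge1$, call $(w,\pi_j)$ *good* if $w/\|w\|$ is $(\xi_j,L_j)$-smooth for all $n$ cells of $\pi_j$. Every pair $(w,\pi_0)$ is good.

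**Lemma 2.** *There is an absolute constant $C_0\ge16$ with the following property. If $\xi_r\le n/d$, then every $(r,b)$-strategy with a fixed seed satisfies*
$$Q\{(w,\pi_r)\text{ is not good}\}\le e^{-n}.$$

The last lemma bounds each factor in (3) by a measure that does not depend on the cell.

**Lemma 3.** *Let $\xi\ge1$, $T=2\xi$, $4\le L\le q/2$, $2^L\ge T$ and $0<\theta\le1$. For each $w\ne0$ there is a nonnegative measure $\mu_w$ with*
$$\mu_w(\mathbb R^q)\le1+\frac{C_1\theta^2T^2}{1+\|w\|^2},$$
*where $C_1\ge1$ is absolute, such that*
$$e^{\theta^2/2}\Big|\int_Re^{\pm\mathrm i\theta w^Tg}\,d\nu_w(g)\Big|\le\mu_w(R)$$
*whenever $w/\|w\|$ is $(\xi,L)$-smooth for $R$.*

*Proof of Theorem 1.* It suffices to treat a fixed seed. Put $s=2x-\mathbf 1$. Since $P_{Z^\perp}\mathbf 1=0$ and $P_{Z^\perp}\preceq P_{G^\perp}$,
$$x^TP_{Z^\perp}x\le\tfrac14\,s^TP_{G^\perp}s.$$

Let $U=(\sqrt2\,C_02^b)^r$, $L=2\log_2U$ and $T=2\xi_r$. Then
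$$T^2=4U^2\log_2U\le(b+1)(C4^b)^r,$$
and we must show that the expected precision is at most $CT^2(d+\log n)$. The precision never exceeds $n$, so assume $T^2<n/d$. Then $\xi_r\le n/d$, $4\le L\le\log_2n\le q/2$, and $2^L=U^2\ge T$. Thus Lemmas 2 and 3 apply. Take $\theta^2=1/(4C_1T^2)$.

By Lemma 2, pairs $(w,\pi_r)$ that are not good contribute at most $e^{n/2}e^{-n}\le1$ in modulus to the right side of (3). For a fixed $w$, (P1) and Lemma 3 bound the contribution of the good transcripts by
$$\sum_{\pi_r}\prod_{i=1}^n\mu_w(R_i(\pi_r))\le\mu_w(\mathbb R^q)^n\le\exp\Big(\frac n{4(1+\|w\|^2)}\Big).$$
Here we used that $s$ is constant on each product set and that these sets are disjoint.

By (2), every positive integer moment of $n/(1+\|w\|^2)$ is at most the corresponding moment of $\chi^2_{d+1}$. Therefore
$$\mathbb E_Q\exp\Big(\frac{\theta^2}2s^TP_{G^\perp}s\Big)\le1+2^{(d+1)/2}\le e^{2d}.\tag{4}$$

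It remains to return to the true law. Let $D=\det(G^TG)^{-1/2}/\mathbb E\det(G^TG)^{-1/2}$ be the density of $G$ under $Q$. Using $\mathbb E\chi_t^2=t$ and $\mathbb E\chi_t^{-2}=1/(t-2)$, we get
$$-\mathbb E\log D=\sum_{t=d+2}^n\big(\log\mathbb E\chi_t^{-1}+\mathbb E\log\chi_t\big)\le\frac12\sum_{t=d+2}^n\log\frac t{t-2}\le\log n.$$
The left side of (4) equals $\mathbb E\exp(\frac{\theta^2}2s^TP_{G^\perp}s+\log D)$. Jensen's inequality now gives
$$\frac{\theta^2}2\,\mathbb E\,s^TP_{G^\perp}s\le2d+\log n,$$
which is the required bound. ∎

The proof never uses the constraint on the number of signals. It limits the correlation of any sign vector computed from the reports with the null space of $G^T$.

## IV. ACHIEVABILITY OF THE RATE

**Theorem 2.** *For all $r\ge1$ and $b\ge0$,*
$$V(r,b)\ge c\rho^2\min\{n,\ (c4^b)^r\,d\}.$$

In the first round, the strategy asks for covariates to accuracy $\varepsilon\approx2^{-b}$. Later rounds ask for more accuracy, mainly in the directions in which the covariate matrix may be nearly singular. There are few such directions, and all later rounds together cost $O(1)$ bits per covariate.

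Let $C_2$ be the constant of Lemma 6 below, and set
$$N=n-1,\qquad\varepsilon=2^{C_2-b},\qquad\alpha=36\varepsilon^2,\qquad m=\max\{d,\,4,\,\lceil12\alpha^rN\rceil\}.$$
Until the proof of the theorem, assume
$$\alpha\le1/24,\qquad\varepsilon\ge1/n,\qquad r\le\lceil\log_2n\rceil.\tag{5}$$
Then $m\le n/2$.

The strategy uses only the first $\ell=N-m\le q$ covariates of each user. Denote them by $\tilde g_i$ and their matrix by $\tilde G$. Let the columns of $H\in\mathbb R^{n\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$X=H^T\tilde G,\qquad W=X^TX/N,\qquad K=(X^TX)^{-1}.$$
The matrix $X$ is standard Gaussian, and $P_{X^\perp}$ has rank $m$.

We first describe the strategy with real-valued reports. Let $\mathcal F_j$ be generated by the reports of the first $j$ rounds, and let $\bar W_j=\mathbb E[W\mid\mathcal F_j]$.

> **Algorithm 1: Assignment from refined reports.**
>
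> **Input:** $\varepsilon,m,r,k$. **Output:** an assignment $x$.
>
> 1. Set $B_0=I_\ell$. Perform steps 2 and 3 for $j=1,\dots,r$.
> 2. Diagonalize simultaneously $B_{j-1}=SS^T$ and $\varepsilon^{-2}\bar W_{j-1}^{-1}=S\,\mathrm{diag}(\lambda_t)\,S^T$. Set $B_j=S\,\mathrm{diag}(\max\{1,\lambda_t\})\,S^T$.
> 3. Each user $i$ reports $\eta_{ij}=(B_j-B_{j-1})^{1/2}\tilde g_i+\zeta_{ij}$, with fresh noise $\zeta_{ij}\sim N(0,I_\ell)$.
> 4. Draw $X'$ from the conditional law of $X$ given $\mathcal F_r$. Draw a uniform unit vector $u$ in the null space of $X'^T$.
> 5. Send the signal to the users with the $k$ largest entries of $Hu$.

Each $B_j$ is determined by earlier reports. By Bayes' rule, given $\mathcal F_j$ the vectors $\tilde g_i$ are independent Gaussians with covariance $B_j^{-1}$ and means $B_j^{-1}\sum_{h\le j}(B_h-B_{h-1})^{1/2}\eta_{ih}$. Consequently,
$$X=A_j+\Gamma_jB_j^{-1/2},\qquad\bar W_j=A_j^TA_j/N+B_j^{-1},\tag{6}$$
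where $A_j=\mathbb E[X\mid\mathcal F_j]$ and $\Gamma_j$ is standard Gaussian and independent of $\mathcal F_j$.

The next three lemmas give the accuracy of the reports, their information content, and their cost in bits.

**Lemma 4.** *Algorithm 1 satisfies $\mathbb E\,u^TP_{X^\perp}u\ge1/2$.*

**Lemma 5.** *The event $\mathcal E=\{\log\det(\varepsilon^2B_r)\le12N\}$ has probability at least $3/4$.*

**Lemma 6.** *For a suitable absolute constant $C_2$, there is an $(r,b)$-strategy, using only $\tilde G$ and the seed, that can be coupled with Algorithm 1 so that*
$$\Pr\{\mathcal E\text{ occurs and the two assignments differ}\}\le n^{-3}.$$

*Proof of Theorem 2.* First assume (5). The matrices $A_j$ and $B_j$ depend on the reports only through the products of $H^T$ with the report matrices. Each such product is $X(B_j-B_{j-1})^{1/2}$ plus standard Gaussian noise. Multiply $X$ and these noise matrices on the left by a fixed orthogonal matrix $O$. This preserves their joint law, fixes every $B_j$, and sends $A_j$ to $OA_j$.

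Thus $(Ou,OP_{X^\perp}O^T,1_{\mathcal E})$ has the same law as $(u,P_{X^\perp},1_{\mathcal E})$. It follows that $u$ is uniform on the sphere and that
$$\mathbb E[1_{\mathcal E}P_{X^\perp}\mid u]=\Lambda\,uu^T+\Lambda'(I-uu^T)$$
for constants $\Lambda,\Lambda'\ge0$. Lemmas 4 and 5 give $\Lambda\ge1/2-1/4=1/4$.

We can realize $Hu$ as $(a-\bar a\mathbf 1)/\|a-\bar a\mathbf 1\|$, where $a\sim N(0,I_n)$ and $\bar a$ is the mean of its entries. The denominator is independent of the direction and has expectation at most $\sqrt n$. By taking the larger entry from each of $k$ disjoint pairs, the expected sum of the $k$ largest entries of $a$ is at least $k/\sqrt\pi$. Hence $\mathbb E\,x^THu\ge k/\sqrt{\pi n}$, and
$$\mathbb E\big[1_{\mathcal E}\,x^THP_{X^\perp}H^Tx\big]\ge\frac14\,\mathbb E(x^THu)^2\ge\frac{k^2}{4\pi n}.$$
For the strategy of Lemma 6, therefore,
$$\mathbb E\,x^THP_{X^\perp}H^Tx\ge\frac{k^2}{4\pi n}-\frac1{n^2}\ge\frac{\rho^2n}{13}.$$

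The $m-d$ unused columns of $G$ are independent of $(X,x)$. Given $(X,x)$, the range of $P_{Z^\perp}$ is thus a uniform $d$-dimensional subspace of the $m$-dimensional range of $HP_{X^\perp}H^T$. Since $m\le\max\{4d,24\alpha^rn\}$, we obtain
$$V(r,b)\ge\frac dm\cdot\frac{\rho^2n}{13}\ge\frac{\rho^2}{312}\min\{n,\ \alpha^{-r}d\}.\tag{7}$$
This is the claim, because $\alpha^{-1}$ is a constant multiple of $4^b$.

Finally we remove (5). If $\alpha>1/24$, then $c4^b\le1$ for a small enough absolute $c$, and random assignment suffices by (1). Otherwise, if $\varepsilon<1/n$ or $r>\lceil\log_2n\rceil$, reduce $b$ or $r$ to the corresponding limit. The minimum in (7) is then already $n$. ∎

## V. BITS VERSUS ROUNDS

Fix $\rho$ and a constant $0<\tau\le c\rho^2$, with $c$ as in Theorem 2. Let $b^*(r)$ be the infimum of the budgets $b$ for which $V(r,b)\ge\tau n$. This is the cost of matching the rate available with exact covariates.

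**Corollary 1.** *Uniformly in $r\ge1$ and $n/2\le p\le n-1$,*
$$-\frac{\log_2\log n}r-O_\tau(1)\ \le\ b^*(r)-\frac1{2r}\log_2\frac n{n-p}\ \le\ O(1).$$

*Proof.* By Theorem 2, it suffices that $(c4^b)^r\ge n/d$. This gives the upper bound. For the lower bound we may assume $b\le\log_2n$. Theorem 1 then requires $\tau n\le(C4^b)^rd\log^2n$, and we take logarithms. ∎

Table I lists the consequences for $p=n-1$. In that case Theorem 1 also shows that a bounded number of bits per covariate requires $\Omega(\log n)$ rounds. If both $r$ and $b$ are bounded, the expected precision is $O(\log n)$. Reports with a fixed word length therefore lose almost all of the advantage over random assignment unless the number of rounds grows.

**TABLE I.** Bits per covariate needed for precision of order $n$ when $p=n-1$.

| Rounds | Bits per covariate, over all rounds |
|---|---|
| $1$ | $(\frac12+o(1))\log_2n$ |
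| $2$ | $(\frac14+o(1))\log_2n$ |
| $r=o(\log n)$ | $(1+o(1))\frac1{2r}\log_2n$ |
| $\Theta(\log n)$ | $O(1)$ |

## VI. CONCLUSION

We have determined, to leading order, how much an operator must learn about its users before assigning DR signals. With $r$ rounds, precision of order $n$ costs $\frac1{2r}\log_2\frac n{n-p}$ bits per covariate, up to an additive $O(\log\log n)$. Noisy linear reports attain this cost, and no other encoding improves its leading term.

Our two bounds differ in the constant inside the $r$th power and by the factor $(b+1)(1+\log(n)/d)$. They do not decide whether $o(1)$ bits per covariate can suffice with unlimited rounds. Algorithm 1 uses only matrix computations and Gaussian sampling, but we make no claim that the encoding in Lemma 6 is computationally efficient.

## APPENDIX

### A. Proof of Lemma 1

(a) Let $\lambda=q/L\ge2$ and $\lambda'=\lambda/(\lambda-1)$. For the Fourier transform on $\mathbb R^q$ with kernel $e^{-2\pi\mathrm i\omega^Tg}$, Beckner's inequality [9] states that
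$$\|\hat f\|_\lambda\le\big(\lambda'^{1/\lambda'}/\lambda^{1/\lambda}\big)^{q/2}\|f\|_{\lambda'}.$$
Apply it to the density $f$ of $\nu(\cdot\mid R)$. We have $\lambda'^{\,\lambda-1}\le e$ and $\|f\|_{\lambda'}^\lambda\le\|f\|_\infty\le(2\pi)^{-q/2}/\nu(R)$. After rescaling the frequency,
$$\int_{\mathbb R^q}|\phi_R(\omega)|^\lambda\,d\omega\le\frac{(2\pi e/\lambda)^{q/2}}{\nu(R)}.$$
The unit sphere has area $q\pi^{q/2}/\Gamma(q/2+1)\ge(2\pi/q)^{q/2}$. Polar coordinates give
$$\mathbb E_v\int_0^\infty|\phi_R(tv)|^\lambda t^{q-1}\,dt\le\frac{(eL)^{q/2}}{\nu(R)},$$
and Markov's inequality proves (a).

(b) Put $\psi(t)=|\phi_R(tv)|(t/\xi)^L$. Smoothness says that $\int_0^\infty\psi^\lambda\,dt/t\le1$. Since $\psi\le1+\psi^\lambda$,
$$\int_T^\infty t^h|\phi_R(tv)|\,dt=\xi^L\int_T^\infty t^{h+1-L}\psi(t)\frac{dt}t\le\xi^LT^{h+1-L}\Big(\frac1{L-h-1}+1\Big).$$
The last factor is at most $2$.

(c) Part (b) with $h=0$ and $T=\xi$ gives $\int_{\mathbb R}|\phi_R(tv)|\,dt\le6\xi$. With $a=\|w\|$,
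$$\mathbb E\big[e^{-(w^Tg)^2/2}\mid g\in R\big]=\frac1{a\sqrt{2\pi}}\int_{\mathbb R}\phi_R(tv)e^{-t^2/(2a^2)}\,dt\le\min\{1,3\xi/a\}.$$
Multiplying by $\sqrt{1+a^2}\le1+a$ shows that $\nu_w(R)/\nu(R)\le1+3\xi\le4\xi$. ∎

### B. Proof of Lemma 2

Let $E_{ij}$ be the event that $(w,\pi_{j-1})$ is good but $v$ is not $(\xi_j,L_j)$-smooth for $R_i(\pi_j)$. If the last pair is not good, some $E_{ij}$ occurs. By (P1) and (P2),
$$Q(E_{ij})=\mathbb E_w\sum_{\pi_{j-1}}\sum_R1\{(w,\pi_{j-1})\text{ good},\ v\text{ not smooth for }R\}\ \nu_w(R)\prod_{l\ne i}\nu_w(R_l(\pi_{j-1})),$$
where $R$ ranges over the possible next cells of user $i$.

For a good pair, Lemma 1(c) bounds each factor with $l\ne i$ by $4\xi_{j-1}\nu(R_l(\pi_{j-1}))$. This bound also holds for $j=1$, when the cells are $\mathbb R^q$. For the remaining factor, use $\nu_w(R)\le\sqrt{1+\|w\|^2}\,\nu(R)$. By (2),
$$\mathbb E\sqrt{1+\|w\|^2}\le1+\mathbb E\chi_q\,\mathbb E\chi_{d+1}^{-1}\le1+\sqrt{\pi q/2}\le n.$$

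Now drop the requirement that the pair be good, and average over $v$ and $\|w\|$, which are independent. Lemma 1(a) and (P3) give
$$Q(E_{ij})\le n(4\xi_{j-1})^{n-1}\Big(\frac{\sqrt{eL_j}}{\xi_j}\Big)^q\,\mathbb E\frac1{\nu(R_i(\pi_j))}\le n\,4^{n-1}\xi_{j-1}^{\,d}\Big(\frac{\sqrt e}{C_0}\Big)^q.$$
The expectation here is under the true law, and we used $n-1-q=d$.

We have $\xi_{j-1}^{\,d}\le(n/d)^d\le e^n$ and $q\ge n/3$. A large absolute $C_0$ therefore makes the last bound at most $e^{-2n}$. Since $C_0^r\le\xi_r\le n$, there are at most $n^2$ pairs $(i,j)$. A union bound completes the proof. ∎

### C. Proof of Lemma 3

Write $a=\|w\|$ and $v=w/a$. If $a\le T$, take $\mu_w=e^{\theta^2/2}\nu_w$. Its mass is at most $1+\theta^2\le1+2\theta^2T^2/(1+a^2)$.

Suppose that $a>T$. Define the entire function
$$f_R(z)=\mathbb E\Big[\frac a{\sqrt{2\pi}}e^{-a^2(v^Tg-z)^2/2}\,\Big|\,g\in R\Big]=\frac1{2\pi}\int_{\mathbb R}\phi_R(tv)\,e^{-t^2/(2a^2)}e^{-\mathrm itz}\,dt.$$
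On the real line it is a positive probability density. Put $y=\theta/a$ and $\Delta=\sqrt{2\pi(1+a^{-2})}\le\sqrt{4\pi}$. The quantity to be bounded is $\Delta\,\nu(R)\,|f_R(\pm\mathrm iy)|$.

Abbreviate $f=f_R$. Let $M$ be $T^2f(0)$ plus the supremum of $|f''|$ over the two segments $[-1/T,1/T]$ and $[-\mathrm iy,\mathrm iy]$.

We first use positivity to bound $f'(0)$, as in Glaeser's inequality [15]. For $0<h\le1/T$,
$$0\le f(\pm h)\le f(0)\pm hf'(0)+Mh^2/2.$$
The choice $h=\sqrt{f(0)/M}\le1/T$ yields $|f'(0)|\le\frac32\sqrt{Mf(0)}$. Since $f(0)$ and $f'(0)$ are real, Taylor's theorem gives
$$|f(\pm\mathrm iy)|\le\sqrt{f(0)^2+y^2f'(0)^2}+\frac{My^2}2\le f(0)+2My^2.\tag{8}$$

We next bound $M$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Split $f=f_1+f_2$ by inserting $\chi(t/T)$ and $1-\chi(t/T)$ into the Fourier integral.

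On both segments, $|\operatorname{Im}z|\le1/a$, so $|e^{-t^2/(2a^2)-\mathrm itz}|\le\sqrt e$. Lemma 1(b) gives
$$|f_2''(z)|\le\frac{\sqrt e}\pi\cdot2T^32^{-L}\le2T^2.$$

For the other part,
$$f_1(z)=\int_{\mathbb R}f(t)\,T\kappa(T(z-t))\,dt,\qquad\kappa(z)=\frac1{2\pi}\int_{\mathbb R}\chi(t)e^{-\mathrm itz}\,dt.$$
Two integrations by parts show that $|\kappa''(z-t)|\le C/(1+t^2)$ for $|z|\le1$ and real $t$. As $|Tz|\le1$ on both segments, we conclude that
$$M\le CT^2F(R),\qquad F(R)=1+f_R(0)+\int_{\mathbb R}f_R(t)\frac{T\,dt}{1+T^2t^2}.\tag{9}$$

For every measurable $R$ define, with the constant $C$ of (9),
$$\mu_w(R)=\Delta\,\nu(R)\big[f_R(0)+2Cy^2T^2F(R)\big],$$
and set $\mu_w(R)=0$ on null sets. For real $t$, the product $\nu(R)f_R(t)$ is the integral over $R$ of a fixed nonnegative function. Hence $\mu_w$ is a nonnegative measure. By (8) and (9), it gives the required bound whenever $v$ is smooth for $R$.

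For $R=\mathbb R^q$, the function $f_R$ is a centered Gaussian density with maximum $1/\Delta$. Therefore
$$\mu_w(\mathbb R^q)\le1+2Cy^2T^2(\Delta+1+\pi).$$
The lemma follows from $y^2\le2\theta^2/(1+a^2)$. ∎

### D. Proof of Lemma 4

Let $\delta_j=\mathbb E\operatorname{tr}(B_j^{-1}K)$, so that $\delta_0=\ell/(m-1)\le2N/m$. We first show that each round contracts this quantity.

Let $X^\circ$ be a conditionally independent copy of $X$ given $\mathcal F_{j-1}$. By (6), $X^\circ-X=\sqrt2\,\Gamma B_{j-1}^{-1/2}$, where $\Gamma$ is standard Gaussian, though not independent of $X$. Step 2 of the algorithm ensures that $B_j^{-1}\preceq\varepsilon^2\bar W_{j-1}$. Since $\|XK^{1/2}\|_F^2=\ell$,
$$\delta_j\le\frac{\varepsilon^2}N\,\mathbb E\|X^\circ K^{1/2}\|_F^2\le\frac{\varepsilon^2}N\Big(2\ell+4\,\mathbb E\big[\|\Gamma\|^2\operatorname{tr}(B_{j-1}^{-1}K)\big]\Big).$$

The part of the last expectation where $\|\Gamma\|\le3\sqrt N$ is at most $9N\delta_{j-1}$. For the rest, use $B_{j-1}^{-1}\preceq I$ and $\mathbb E(\operatorname{tr}K)^2\le\ell^2/((m-1)(m-3))$. By Cauchy–Schwarz and the tail bound for $\|\Gamma\|$, that part is exponentially small in $N$. Thus
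$$\delta_j\le\varepsilon^2(3+36\delta_{j-1})=\frac\alpha{12}+\alpha\delta_{j-1},$$
and consequently
$$\delta_r\le\frac\alpha{12(1-\alpha)}+\frac{2\alpha^rN}m\le\frac14.$$

Now write $P=P_{X^\perp}$ and $\bar P=\mathbb E[P\mid\mathcal F_r]$. The derivative of $P$ in a direction $E$ is
$$-PEKX^T-XKE^TP,$$
whose squared Frobenius norm is $2\|PEK^{1/2}\|_F^2$. Regard $P$ as a function of $\Gamma_r$ through (6). Summing over the entries of $\Gamma_r$, its squared gradient is $2m\operatorname{tr}(B_r^{-1}K)$.

This function is bounded and is smooth along almost every coordinate line, and its gradient is square integrable. The Gaussian Poincaré inequality $\operatorname{Var}h(\Gamma_r)\le\mathbb E\|\nabla h\|^2$ therefore applies to each entry, conditionally on $\mathcal F_r$. It gives
$$m-\mathbb E\|\bar P\|_F^2=\mathbb E\|P-\bar P\|_F^2\le2m\delta_r\le m/2.$$
Given $\mathcal F_r$, the vector $u$ is independent of $X$, and $\mathbb E[uu^T\mid\mathcal F_r]=\bar P/m$. Hence $\mathbb E\,u^TPu=\mathbb E\|\bar P\|_F^2/m\ge1/2$. ∎

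### E. Proof of Lemma 5

Following [13], consider the potential
$$\Psi_j=\operatorname{tr}(\varepsilon^2WB_j)-\log\det(\varepsilon^2WB_j).$$
By (6), every $\lambda_t$ in step 2 is at most $\varepsilon^{-2}$. So $B_j$ is bounded and $\Psi_j$ is integrable. In the notation of that step,
$$\begin{aligned}\mathbb E[\Psi_j-\Psi_{j-1}\mid\mathcal F_{j-1}]&=\operatorname{tr}\big(\varepsilon^2\bar W_{j-1}(B_j-B_{j-1})\big)-\log\frac{\det B_j}{\det B_{j-1}}\\&=\sum_{t:\lambda_t>1}\Big(1-\frac1{\lambda_t}-\log\lambda_t\Big)\le0.\end{aligned}$$

The product formula for the determinant gives
$$-\mathbb E\log\det W\le\sum_{t=m+1}^N\log\frac N{t-2}\le\log\frac{N^N}{N!}\le N.$$
As $\bar W_0=I$, we have $B_1=\varepsilon^{-2}I$. Hence $\mathbb E\Psi_r\le\mathbb E\Psi_1\le\ell+N\le2N$.

The matrix $\varepsilon^2WB_r$ has positive eigenvalues, and $\log t\le t-\log t$ for $t>0$. Therefore
$$\mathbb E\log\det(\varepsilon^2B_r)\le\mathbb E\Psi_r-\mathbb E\log\det W\le3N.$$
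Since $B_r\succeq B_1$, the variable $\log\det(\varepsilon^2B_r)$ is nonnegative. Markov's inequality proves the lemma. ∎

### F. Proof of Lemma 6

We use the Poisson functional representation [14]. Let $Y_1,Y_2,\dots$ be independent samples from a law $\mathsf Q$, and let $t_1<t_2<\cdots$ be an independent Poisson process of unit rate. Let $\mathsf P$ have positive density $f$ with respect to $\mathsf Q$, and put $J=\arg\min_h t_h/f(Y_h)$. Then
$$Y_J\sim\mathsf P,\qquad\mathbb E[J\mid Y_J]\le1+f(Y_J).\tag{10}$$
Indeed, the points $(Y_h,t_h/f(Y_h))$ form a Poisson process of intensity $\mathsf P\otimes dt$. So $Y_J\sim\mathsf P$, and the minimum $t^*$ is an independent exponential variable of mean one. Given both, $J-1$ is Poisson with mean at most $t^*f(Y_J)$.

For user $i$ in round $j$, let $\mathsf Q$ be the conditional law of $\eta_{ij}$ given $\mathcal F_{j-1}$ in Algorithm 1. It is a Gaussian law that everyone can compute. Let $\mathsf P=N((B_j-B_{j-1})^{1/2}\tilde g_i,I)$. A fresh part of the seed supplies the samples and the Poisson process. The user posts the index $J_{ij}$, from which everyone recovers the report $\eta_{ij}=Y_{J_{ij}}$. By (10) and induction, the covariates and reports have exactly their joint law in Algorithm 1.

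Let $f_{ij}$ be the density ratio at the chosen report. Let $p_{ij}$ be the conditional density of $\tilde g_i$ given $\mathcal F_j$. Bayes' rule gives $f_{ij}=p_{ij}(\tilde g_i)/p_{i,j-1}(\tilde g_i)$, so the product telescopes:
$$\prod_{j=1}^rf_{ij}=\frac{p_{ir}(\tilde g_i)}{p_{i0}(\tilde g_i)}\le(\det B_r)^{1/2}e^{\|\tilde g_i\|^2/2}.$$

The event $J_{ij}>n^5(1+f_{ij})$ has probability at most $n^{-5}$ by (10). So does the event $f_{ij}<n^{-5}$, because $f_{ij}$ is a density ratio sampled under its numerator. Also, $\Pr\{\|\tilde g_i\|^2>2n\}\le e^{-cn}$. By (5), outside an event of probability $n^{-3}$ we have $J_{ij}\le2n^{10}f_{ij}$ and $\|\tilde g_i\|^2\le2n$ for all $i,j$. If $\mathcal E$ also occurs, then every user satisfies
$$\sum_{j=1}^r\log_2J_{ij}\le\ell\log_2(1/\varepsilon)+Cn\le n^2.$$

The Elias code [16] is prefix-free and writes $J$ in at most $\log_2J+2\log_2(1+\log_2J)+1$ bits. Precede each message by one flag bit. On the event just described, the overhead is $O(r\log n)=O(\log^2n)$. Each user then posts at most
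$$q(b-C_2)+C'n$$
bits, where $C'$ is absolute and does not depend on $C_2$. Since $q\ge n/3$, the choice $C_2=3C'$ makes this at most $bq$.

To enforce the budget on every input, each user reserves $r$ bits for the flags. A user whose next codeword would not fit raises the flag instead. The strategy then stops and treats the first $k$ users. This happens together with $\mathcal E$ with probability at most $n^{-3}$. Whenever no flag is raised, the output is that of Algorithm 1. ∎
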